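# Tower-Type Lower Bounds for Entropy-Like Proximal Methods for Quasimonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal method of Mallma Ramirez, Papa Quiroz and Oliveira on the nonnegative orthant, with exact steps, a constant parameter and a smooth $\varphi$-divergence, such as the Kullback–Leibler distance. For every $m$ and every small $\varepsilon$ we construct a smooth quasimonotone problem in dimension $5m+4$, satisfying their assumptions, on which the residual remains above $c\varepsilon$ for a number of steps equal to the $m$-fold exponential of $1/\varepsilon$. The Lipschitz constant and the initial distance to a solution are uniformly bounded, and the starting point does not depend on $\varepsilon$. The logarithmic-quadratic distance needs only $O(\varepsilon^{-2})$ steps on the same problems. For Lipschitz monotone problems in dimension eight, we show that the best of the first $N$ residuals can exceed $c/\log N$.

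**Keywords:** Equilibrium problems; quasimonotonicity; proximal distance; iteration complexity; lower bounds.

## 1 Introduction

Let $C\subset\mathbb R^n$ be open and convex, and let $f:\bar C\times\bar C\to\mathbb R$. The equilibrium problem asks for $x\in\bar C$ with

$$f(x,y)\ge0\qquad\forall y\in\bar C. \tag{1.1}$$

Mallma Ramirez et al. [9] treat it by the iteration

$$g^k+\lambda_k\nabla_1d(x^k,x^{k-1})=e^k,\qquad g^k\in\partial_2f(x^k,x^k), \tag{1.2}$$

where $d$ is a proximal distance in the sense of Auslender and Teboulle [1]. Their theorems for quasimonotone and pseudomonotone $f$, like those of Papa Quiroz et al. [12] for variational inequalities, are asymptotic. They make no distinction between entropy-like and second order homogeneous distances. We ask how far these theorems can be made quantitative, when the data are smooth, the steps are exact, and the best iterate may be returned.

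The closest results concern optimistic multiplicative weights, an explicit relative of the entropic proximal method. Orabona [11] proved its asymptotic convergence for smooth convex-concave problems. For $2\times2$ games, Cai et al. [3, 4] showed that the last iterate has no uniform rate and that the mean of the first $N$ gaps can be of order $1/\log N$. They also showed that the best iterate has a polynomial rate when the equilibrium is fully mixed. The recent paper [6] proves a polynomial best-iterate rate for matrix games of every fixed size, and a lower bound of order $(N\log N)^{-1/3}$ for $3\times3$ games. Chen et al. [5] showed that Bregman methods can stall for any prescribed time, if the starting point is chosen close enough to the boundary for that time.

We prove two lower bounds for (1.2) with $e^k=0$, constant $\lambda_k$ and any $\varphi$-divergence as in Definition 2.3.

- **Quasimonotone problems.** In dimension $5m+4$, the best of the first $N$ residuals can be as large as a constant divided by the $m$-fold logarithm of $N$. At a fixed accuracy, the number of steps can be a tower of exponentials whose height is linear in the dimension (Theorem 4.1).
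- **Monotone problems.** In dimension eight, the residuals can dominate a fixed multiple of any nonincreasing sequence with $\sum\varepsilon_k/k\le1$ (Theorem 5.1).

By contrast, the logarithmic-quadratic distance has rate $O(N^{-1/2})$ in every dimension. We do not prove matching upper bounds for the $\varphi$-divergences.

The first construction uses a cycle whose successive laps take geometrically increasing times. This phenomenon is classical in population dynamics, see May and Leonard [10] and Gaunersdorfer [7]. We show that it is compatible with quasimonotonicity, even when the cycle is driven at $m$ different scales. A group of variables of scale $u$ can sustain about $1/u$ laps, and hence about $e^{1/u}$ steps. A group of scale about $e^{-1/u}$ then takes over.

Section 2 contains the definitions and an extension lemma. Section 3 constructs the quasimonotone problems, and Section 4 analyzes the iterates. Section 5 deals with the pseudomonotone case.

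## 2 Preliminaries

Throughout, $C=\mathbb R^n_{++}$, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and

$$f(x,y)=\langle F(x),y-x\rangle$$

for a Lipschitz map $F:\bar C\to\mathbb R^n$. Thus $\partial_2f(x,x)=\{F(x)\}$ for $x\in C$. We measure accuracy by the natural residual and its best value,

$$r(x)=\max_i|\min\{x_i,F_i(x)\}|,\qquad \rho_N=\min_{1\le k\le N}r(x^k).$$

Our lower bounds have the form $\min_iF_i(x^k)\le-\varepsilon$. This gives $r(x^k)\ge\varepsilon$, and also $f(x^k,y)\le-\varepsilon$ for a feasible $y$ at distance one from $x^k$.

**Definition 2.1** *The bifunction $f$ is quasimonotone if $f(x,y)$ and $f(y,x)$ are never both positive. It is monotone if their sum is never positive.*

The assumptions of [9] are as follows.

- **H1.** Each $f(\cdot,y)$ is upper semicontinuous.
- **H2.** Each $f(x,\cdot)$ is convex and vanishes at $x$.
- **H3.** The bifunction is quasimonotone.
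- **H4.** The iterates exist.
- **H5.** Some solution $x^*$ has $f(x^*,y)>0$ for all $y\in C$.

Here **H1** and **H2** hold automatically.

We will obtain **H3** from a weighted form of concavity. Let $\Omega$ be $\mathbb R^3$ without the vertical axis, and let $\vartheta$ be the angle around that axis. Fix a smooth odd $2\pi$-periodic function $A$ with $A(t)=t$ for $|t|\le4\pi/5$. For $\alpha>0$ put

$$w(z,z')=\exp\bigl(-\alpha A(\vartheta(z')-\vartheta(z))\bigr),\qquad\text{so that}\quad w(z,z')w(z',z)=1 .$$

For $g\in C^\infty(\Omega)$ define

$$V_g=\nabla g-\alpha g\nabla\vartheta,\qquad \Delta_g(z,z')=g(z)+\langle V_g(z),z'-z\rangle-w(z,z')g(z').$$

Both expressions are linear in $g$, and $\Delta_g(z,z')=O(\|z-z'\|^2)$ on compact sets. Let $Q_g(z)$ be the Hessian of $\Delta_g(z,\cdot)$ at $z$. Finally, let $\Gamma\subset\Omega$ be a compact subset of the sphere $\Sigma=\{\|z\|=R\}$.

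**Definition 2.2** *The function $g$ is admissible at $z\in\Gamma$ if $Q_g(z)$ is positive definite and $\Delta_g(z,z')>0$ for all $z'\in\Gamma\setminus\{z\}$.*

**Lemma 2.1**

*a) If $g$ is admissible on $\Gamma$, there is a neighborhood $U$ of $\Gamma$ such that $\Delta_{g+\delta}\ge0$ on $U\times U$ for all sufficiently small constants $\delta$.*

*b) If $g$ is admissible on a compact, possibly empty, set $E\subset\Gamma$, then some function admissible on all of $\Gamma$ agrees with $g$ on $\Gamma$ and near $E$.*

**Proof.** Taylor's formula near the diagonal, and compactness away from it, give $\Delta_g(z,z')\ge c\|z-z'\|^2$ near $\Gamma\times\Gamma$. This proves a). The same argument shows that the points at which any given function is admissible form an open subset of $\Gamma$.

For b), choose smooth compactly supported $\chi_0,\chi_1\ge0$ that vanish near $E$. Require $\chi_0=1$ at the nonadmissible points and $\chi_1=1$ on $\operatorname{supp}\chi_0$. With $\omega(z)=R^2-\|z\|^2$, set

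$$\tilde g=g+K_0\chi_0\omega-K_1\chi_1\omega^2 .$$

For $z,z'\in\Sigma\cap\Omega$ we have

$$\Delta_{\tilde g}(z,z')=\Delta_g(z,z')+K_0\chi_0(z)\|z-z'\|^2 .$$

For large $K_0$, this is positive at all distinct $z,z'\in\Gamma$, and $Q_{\tilde g}(z)$ is positive definite on the tangent plane of $\Sigma$ at each $z\in\Gamma$. The last term of $\tilde g$ adds $2K_1\chi_1\nabla\omega\nabla\omega^T$ to $Q_{\tilde g}$. By compactness, $Q_{\tilde g}$ is positive definite on $\Gamma\cap\operatorname{supp}\chi_0$ for large $K_1$. At the remaining points of $\Gamma$ it dominates $Q_g$, which is positive definite there. ■

### 2.1 Proximal Distances

**Definition 2.3** *Let $\varphi\in C^3(0,\infty)$ be strictly convex, with $\varphi(1)=\varphi'(1)=0$, $\varphi''(1)>0$ and $\varphi'(0+)=-\infty$. The associated $\varphi$-divergence is $d(x,y)=\sum_iy_i\varphi(x_i/y_i)$.*

For these distances see Iusem et al. [8] and [1]. The choice $\varphi(t)=t\log t-t+1$ gives the Kullback–Leibler distance. It is also a Bregman distance and belongs to the class $\mathcal F_+(\bar C)$ used in [9].

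Fix $\varphi$ and $\lambda>0$. By *the exact method* we mean (1.2) with this distance, $\lambda_k=\lambda$ and $e^k=0$. After multiplying $F$ by a constant, we may assume $\lambda\varphi''(1)=1$. When $F_i(x^k)$ is small, the iteration reads

$$x^k_i=x^{k-1}_i\exp\bigl(-q(F_i(x^k))\bigr), \tag{2.3}$$

where $q(t)=-\log\bigl((\varphi')^{-1}(-t/\lambda)\bigr)$ is $C^2$ near $0$ and $q(t)=t+O(t^2)$.

For comparison we record a consequence of the basic inequality of Auslender et al. [2].

**Proposition 2.1** *Let $d$ be the logarithmic-quadratic distance with $\nabla_1d(b,a)_i=(b_i-a_i)(2+a_i/b_i)$. Under **H3**–**H5**, with $e^k=0$ and $\lambda_k=\lambda$,*

$$\rho_N\le\max\{1,4\lambda\}\sqrt{3/N}\,\|x^0-x^*\|.$$

**Proof.** Write $a=x^{k-1}$ and $b=x^k$. We have $f(b,x^*)\le0$ and $\nabla_1d(b,a)_i=3(b_i-a_i)-(b_i-a_i)^2/b_i$. Hence

$$0\le\langle x^*-b,\nabla_1d(b,a)\rangle\le\tfrac32\|x^*-a\|^2-\tfrac32\|x^*-b\|^2-\tfrac12\|b-a\|^2 .$$

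If $b_i\ge a_i/2$, then $|F_i(b)|\le4\lambda|b_i-a_i|$. Otherwise $F_i(b)>0$ and $b_i\le|b_i-a_i|$. Thus $r(b)\le\max\{1,4\lambda\}\|b-a\|$, and summation over $k$ finishes the proof. ■

## 3 A Family of Quasimonotone Equilibrium Problems

From now on, $\Gamma$ is the boundary of the regular geodesic pentagon on $\Sigma$ with sides of length $2$, centered at the north pole. Its vertices $P_a$, $a\in\mathbb Z/5$, satisfy $\vartheta(P_a)=2\pi a/5$. The side from $P_a$ to $P_{a+1}$ is $E_a$. As $R\to\infty$, a translate of $\Gamma$ tends to a plane regular pentagon.

We need five functions $g_a$, each of which carries one vertex to the next through the system

$$\dot z=V_{g_a}(z),\qquad\dot s=-g_a(z). \tag{3.4}$$

**Lemma 3.1** *For suitable $\alpha$ and $R$ there are functions $g_a$, rotated copies of one another and admissible on $\Gamma$, with the following properties.*

*a) $g_a(P_a)=-1$, $g_a(P_{a+1})>0$, and $g_{a+1}<0$ on $E_a$.*

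*b) The solution of (3.4) from $(P_a,0)$ runs along $E_a$ with $s>0$ until it reaches $(P_{a+1},0)$. Consequently, for $z$ near $P_a$, the solution from $(z,0)$ first returns to $s=0$ at a point $\Psi_a(z)$ that depends smoothly on $z$. There are norms $\|\cdot\|_a$ with $\|D\Psi_a(P_a)v\|_{a+1}\le\frac12\|v\|_a$.*

*c) With $c_l=g_0(P_l)$, the linear map*

$$M(p_1,p_2,p_3,p_4)=(p_2+c_4p_1,\ p_3+c_3p_1,\ p_4+c_2p_1,\ c_1p_1)$$

*has a simple eigenvalue $\Lambda>1$ with a positive eigenvector. All its other eigenvalues have smaller modulus.*

**Proof.** The parameters are chosen in this order: $\alpha$ large, $\gamma>0$ small, $R$ large, $K$ large.

*Step 1: definition near $E_0$.* Let

$$G(\tau)=\frac1\gamma\Bigl(\frac{\gamma}{\sinh\gamma}-e^{-\gamma\tau}\Bigr).$$

Then $G'>0>G''$ and $\int_{-1}^1G/G'=0$. As $\gamma\to0$, $G$ tends to the identity in $C^1[-1,1]$.

Parametrize $E_0$ by arc length as $z(\tau)$, $|\tau|\le1$. Near $E_0$ use orthogonal coordinates $(\tau,\zeta_1,\zeta_2)$, where $\zeta_1$ is the radial displacement in the plane of this great circle and $\zeta_2$ is the displacement normal to that plane. Put

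$$g=e^{\alpha\vartheta}\bigl(G(\tau)-K\|\zeta\|^2\bigr),\qquad T_\tau(z')=G(\tau)+G'(\tau)\langle\dot z(\tau),z'-z(\tau)\rangle .$$

For any extension of $g$,

$$\Delta_g(z(\tau),z')=e^{\alpha\vartheta(z(\tau))}T_\tau(z')-w(z(\tau),z')g(z').$$

At $z'=z(\tau')$ this equals $e^{\alpha\vartheta(z(\tau))}$ times

$$G(\tau)+G'(\tau)R\sin\frac{\tau'-\tau}R-G(\tau').$$

For large $R$ this is at least $c(\tau'-\tau)^2$, with $c>0$. Thus $Q_g$ is positive in the direction of $E_0$, and it is positive definite on $E_0$ for large $K$. It follows that $\Delta_g(z,z')>0$ for $z\in E_0$ and all $z'\ne z$ in a neighborhood of $E_0$.

*Step 2: extension.* Define the continuous function

$$\Theta(z')=\min_{|\tau|\le1}w(z',z(\tau))\,e^{\alpha\vartheta(z(\tau))}\,T_\tau(z'),$$

which does not depend on $K$. An extension of $g$ is admissible on $E_0$ as soon as $g<\Theta$ on $\Gamma\setminus E_0$. By Step 1, this inequality already holds near $E_0$. A partition of unity therefore gives such an extension, with arbitrary prescribed values $g(P_l)<\Theta(P_l)$ for $l=2,3,4$.

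Put $\kappa=e^{\pi\alpha/10}$. As $\gamma\to0$ and $R\to\infty$, $T_\tau(z')$ tends uniformly on $\Gamma$ to the abscissa of $z'$ along the limiting side $E_0$, measured from its midpoint. With $b=1+2\cos(2\pi/5)<2$, we obtain

$$\Theta(P_2)\to b\kappa^8,\qquad\Theta(P_3)\to0,\qquad\Theta(P_4)\to-b\kappa^{-4}.$$

The abscissa is at most $-1$ on $E_4$, so $\Theta<0$ there. We may thus prescribe $g(P_2)=\kappa^3$ and $g(P_3)=g(P_4)=-1$.

Apply Lemma 2.1 b) with $E=E_0$, divide the result by $|G(-1)|$, and call it $g_0$. Its rotated copies satisfy a).

*Step 3: proof of c).* In the same limit, $(c_1,c_2,c_3,c_4)\to(\kappa^4,\kappa^3,-1,-1)$. In the variables $p_l/\kappa^l$, the map $M/\kappa$ has the form of $M$ with $c_l$ replaced by $c_l/\kappa^{5-l}$. For large $\kappa$ it is therefore close to

$$p\mapsto(p_2,\ p_3,\ p_4+p_1,\ p_1).$$

This nonnegative matrix is primitive, because its graph is strongly connected and has cycles of lengths $3$ and $4$. The Perron–Frobenius theorem and the continuity of the spectrum and of simple eigenvectors give c).

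*Step 4: proof of b).* After a change of time, (3.4) near $E_0$ becomes

$$\dot\tau=(1+\zeta_1/R)^{-2}G'(\tau),\qquad\dot\zeta=-2K\zeta,\qquad\dot s=-G(\tau)+K\|\zeta\|^2 .$$

On $\zeta=0$ we have $ds/d\tau=-G/G'$, which proves the first assertion. A solution starting at $\tau_0$ with $\zeta=0$ returns at the point $\tau_1$ where $\int_{\tau_0}^{\tau_1}G/G'=0$. Hence $d\tau_1/d\tau_0$, at $\tau_0=-1$, tends to $-1$ as $\gamma\to0$.

In the linearized system, $\zeta$ decays at rate $2K$ and enters the other equations with coefficients independent of $K$. The derivative of $\Psi_0$ in the $\zeta$ directions is therefore $O(1/K)$. So $D\Psi_0(P_0)$ is as close as we wish to $v\mapsto-\langle v,\dot z(-1)\rangle\dot z(1)$.

Take $\|v\|_a=|\langle v,n_a\rangle|+\|v\|/10$, where $n_a$ is the initial unit tangent of $E_a$. Since $\langle\dot z(1),n_1\rangle\to\cos(2\pi/5)<0.31$, the norm estimate follows. ■

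Fix these functions, and let $\bar s$ be the maximum of $s$ along the orbit in b). By Lemma 2.1 b) with $E=\emptyset$, there is also an admissible $g_*$ equal to $-1$ on $\Gamma$. Choose a neighborhood $U$ of $\Gamma$, relatively compact in $\Omega$, on which $g_*<0$ and Lemma 2.1 a) holds for all six functions.

**The scales.** Given $m\ge1$ and small $\delta,\varepsilon>0$, put

$$t_1=1/\varepsilon,\qquad t_{j+1}=e^{t_j},\qquad u_j=\frac1{j^2t_j},\qquad N=\lfloor t_{m+1}\rfloor,\qquad\theta=\varepsilon/N .$$

**The variables.** Write $x=(y,\delta^2s)\in\mathbb R^4\times\mathbb R^{5m}$, where $s=(s_{aj})$ with $a\in\mathbb Z/5$ and $1\le j\le m$. Let $B$ be a $4\times3$ matrix whose columns form an orthonormal basis of $\mathbf 1^\perp$. If the mean $\bar y$ of the coordinates of $y$ is positive, define $z\in\mathbb R^3$ by

$$y=\bar y(\mathbf 1+\delta Bz).$$

**The bifunction.** Let $i$ range over the pairs $aj$ and one extra index $*$. Put

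$$h_{aj}=u_j(g_a+\delta/j),\qquad h_*=\theta g_*,\qquad s_*=1 .$$

For $z\in U$, with primes referring to $x'$, define

$$f_0(x,x')=\delta^2\sum_i\Bigl[s_i'h_i(z)-\frac{\bar y'}{\bar y}s_i\bigl(h_i(z)+\langle V_{h_i}(z),z'-z\rangle\bigr)\Bigr].$$

Since $\bar y'z'=B^Ty'/\delta$, this extends to an affine function of $x'$. It vanishes at $x'=x$, so it equals $\langle F_0(x),x'-x\rangle$ for a smooth $F_0$. With $W=\bar y^{-1}\sum_is_iV_{h_i}(z)$, the components of $F_0$ are

$$(F_0)_{aj}=h_{aj}(z),\qquad(F_0)_y=-\delta BW+\frac{\delta^2}4\Bigl(\langle W,z\rangle-\frac1{\bar y}\sum_is_ih_i(z)\Bigr)\mathbf 1. \tag{3.5}$$

Moreover,

$$f_0(x,0)=\delta^2\theta g_*(z)<0. \tag{3.6}$$

Let $\chi(x)$ be the product of three fixed smooth cutoffs with values in $[0,1]$:

- a function of $z$, supported in $U$ and equal to $1$ near $\Gamma$;
- a function of $\bar y$, supported in $[1/2,2]$ and equal to $1$ on $[3/4,3/2]$;
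- a compactly supported function of $\sum_{a,j}(u_j/\varepsilon)s_{aj}$, equal to $1$ on $[0,\bar s+2]$.

The support $X$ of $\chi$ in $\bar C$ is compact. By (3.6), there is a ball $X_0$ about the origin, disjoint from $X$, such that $f_0<0$ on $X\times X_0$. Choose a smooth $\psi\ge0$ supported in $X_0$, with $\psi(0)>0$, so small that $\psi\mathbf 1$ has $C^1$ norm at most $\varepsilon$. Our operator is

$$F=\chi F_0+\psi\mathbf 1 .$$

**Proposition 3.1** *For small $\delta$, the map $F$ is $C^\infty$. Its supremum norm and Lipschitz constant on $\bar C$ are at most $K_\delta\varepsilon$, with $K_\delta$ independent of $m$ and $\varepsilon$. If $\varepsilon$ is small in terms of $\delta$, then **H1**–**H5** hold with $x^*=0$.*

**Proof.** The bounds follow from (3.5), since $\sum_ju_j\le2\varepsilon$, $\theta\le\varepsilon$, and $\sum u_js_{aj}=O(\varepsilon)$ on $X$.

For $x,x'\in X$ and $w=w(z,z')$, the definition of $\Delta$ gives

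$$\frac{f_0(x,x')}{\bar y'}+w\,\frac{f_0(x',x)}{\bar y}=-\delta^2\sum_i\Bigl[\frac{s_i}{\bar y}\Delta_{h_i}(z,z')+w\,\frac{s_i'}{\bar y'}\Delta_{h_i}(z',z)\Bigr]\le0 .$$

Hence $f(x,x')$ and $f(x',x)$ are not both positive. The same holds if $x,x'\in X_0$, where $F$ is a nonnegative multiple of $\mathbf 1$. If $x\in X$ and $x'\in X_0$, then $f(x,x')\le0$. Outside $X\cup X_0$ the operator vanishes. This proves **H3**.

Since $F$ is uniformly small, Brouwer's theorem applied to (2.3) gives **H4**. Finally, $F(0)=\psi(0)\mathbf 1$ gives **H5**. ■

## 4 Lower Bound Results

In this section, $c>0$ and the constants in $O(\cdot)$ depend only on $\varphi$, $\lambda$ and the functions and cutoffs fixed above. We choose a small $\beta>0$, then a small $\delta\le\beta^2$, and then a small $\varepsilon$. None of these choices depends on $m$.

The variables $s_{aj}$ will be controlled by the vector

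$$\Pi^k=\Pi^0+\sum_{l=1}^k\mathbf g(z^l),\qquad\mathbf g=(g_0,\dots,g_4).$$

The point $z^k$ will wait near $P_a$ until $\Pi^k_a$ has dropped to about zero, and will then cross to $P_{a+1}$. We first describe the ideal version of this motion.

By Lemma 3.1 c), there is a narrow closed cone $\mathcal K$ around the positive eigenvector such that $\mathcal K\setminus\{0\}\subset\mathbb R^4_{++}$ and $M$ maps $\mathcal K\setminus\{0\}$ into the interior of $\mathcal K$. There is also a linear form $\mathcal L$, positive on $\mathcal K\setminus\{0\}$, with $\mathcal LM=\Lambda\mathcal L$. For $\Pi\in\mathbb R^5$, define

$$p^a(\Pi)=\bigl(\Pi_{a+l}+\Pi_a\,g_{a+l}(P_a)\bigr)_{l=1}^4 .$$

Suppose that $p=p^a(\Pi)\in\mathcal K\setminus\{0\}$ and $T=\Pi_a>0$. The ideal path from $\Pi$ is

$$\bar\Pi(t)=\Pi+\min\{t,T\}\,\mathbf g(P_a)+(t-T)^+\mathbf g(P_{a+1}).$$

List coordinates in the order $a,\dots,a+4$. Then $\bar\Pi(T)=(0,p_1,p_2,p_3,p_4)$. The vector $\Pi^+=\bar\Pi(T+p_1/2)$ is the midpoint of $\bar\Pi(T)$ and

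$$\bigl((Mp)_4,\ 0,\ (Mp)_1,\ (Mp)_2,\ (Mp)_3\bigr),$$

and $p^{a+1}(\Pi^+)=Mp$. We can therefore fix $c_0>0$, depending only on $\mathcal K$, $M$ and $\mathcal L$, such that

$$p_l\ge c_0\mathcal L(p),\qquad2c_0\mathcal L(Mp)\le\Pi_b^+\le\frac{\mathcal L(Mp)}{2c_0}\qquad\text{for all }l,b. \tag{4.7}$$

**Definition 4.1** *An index $k$ is a checkpoint of type $a$ and size $\ell>0$ if $\|z^k-P_a\|_a\le\beta$, the vector $p=p^a(\Pi^k)$ lies in $\mathcal K$, $\mathcal L(p)=\ell$, and $c_0\ell\le\Pi_b^k\le\ell/c_0$ for all $b$. Its successor is $k+\lceil\Pi_a^k+p_1/2\rceil$.*

Along the ideal path from a checkpoint,

$$\bar\Pi_b(t)\ge c_0\ell\qquad(b\ne a,\ 0\le t\le T+p_1/2). \tag{4.8}$$

For $\ell\ge1$ the successor comes at most $K_2\ell$ steps later, where $K_2$ is a constant. Put $\Lambda'=(1+\Lambda)/2$ and $K_3=K_2/(\Lambda'-1)$.

Fix a vector $v$ of the form $\Pi^+$, with $a=4$ and $\mathcal L(Mp)=1$. We start the method at

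$$y^0=\mathbf 1+\delta BP_0,\qquad s^0_{a1}=\delta e^{-v_a/\delta^2},\qquad s^0_{aj}=\delta/j^2\quad(j\ge2), \tag{4.9}$$

and set $\Pi^0=v/(\delta^2\varepsilon)$. The point $x^0$ does not depend on $\varepsilon$. The index $0$ is a checkpoint of type $0$ and size $1/(\delta^2\varepsilon)$.

Write

$$s_a^k=\sum_js^k_{aj},\qquad\mu_a^k=\sum_ju_js^k_{aj}.$$

Call $k$ *regular* if $\chi(x^k)=1$, $|\bar y^k-1|\le\delta$ and $\sum_as_a^k\le\bar s+1$. At such an index, $\mu^k_a=O(\varepsilon)$.

**Proposition 4.1** *If $1,\dots,k$ are regular, then*

$$\begin{aligned}z^k-z^{k-1}&=\sum_a\mu_a^k\bigl(V_{g_a}(z^k)+O(\delta)\bigr)+O(\theta),\\ s_a^k-s_a^{k-1}&=-\mu_a^k\bigl(g_a(z^k)+O(\delta)\bigr).\end{aligned} \tag{4.10}$$

*There are numbers $\delta_{aj}^k=\delta/j+O(u_j)\in(0,2\delta)$ such that*

$$\frac\delta{j^2}\le s_{aj}^k\exp\bigl(u_j(\Pi_a^k+k\delta_{aj}^k)\bigr)\le\frac{3\delta}{j^2}. \tag{4.11}$$

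*Moreover,*

$$\bar y^k=1+O(\delta^2)(1+k\theta+D_k),\qquad\text{where }D_k=\sum_{l=1}^k\sum_{a,j}u_j^2s_{aj}^l. \tag{4.12}$$

**Proof.** By (2.3) and (3.5),

$$s^k_{aj}=s^{k-1}_{aj}\exp\bigl(-u_j(g_a(z^k)+\delta/j+O(u_j))\bigr).$$

This gives the second line of (4.10). It also gives (4.11), because $u_1\Pi^0_a=v_a/\delta^2$ and $0\le u_j\Pi_a^0\le1$ for $j\ge2$.

Multiplying $y$ by a scalar does not change $z$. Up to such a scalar, (2.3) and (3.5) show that $y^{k-1}$ is the coordinatewise product of $\mathbf 1+\delta Bz^k$ and $\mathbf 1-\delta BW+O(\delta\varepsilon\|W\|)$, with $W$ evaluated at $x^k$. Thus $z^{k-1}=z^k-W+O(\delta\|W\|)$, which gives the first line of (4.10).

Finally, (2.3) yields

$$\langle\mathbf 1,x^{k-1}-x^k\rangle=\langle F(x^k),x^k\rangle+O\Bigl(\sum_ix_i^kF_i(x^k)^2\Bigr)=O(\delta^2)\Bigl(\theta+\sum_{a,j}u_j^2s_{aj}^k\Bigr).$$

Here we used (3.5), (3.6) and $(\sum_a\mu_a^k)^2\le(\bar s+1)\sum_{a,j}u_j^2s^k_{aj}$. Summing, and using $\langle\mathbf 1,x\rangle=4\bar y+\delta^2\sum_as_a$, proves (4.12). ■

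In particular, (4.11) implies

$$s_{aj}^k\le3\delta j^{-2}e^{-u_j\Pi_a^k}. \tag{4.13}$$

**Proposition 4.2** *Let $k_0$ be a checkpoint of type $a$ and size $\ell\ge1/(\delta^2\varepsilon)$, with $k_0\le K_3\ell$. Let $k_1$ be its successor, and let $k_0\le k\le\min\{k_1,N\}$. Suppose that $1,\dots,k$ are regular and that $\Pi_b^l\ge c_0\ell/2$ for $b\neq a$ and $k_0\le l\le k$. Then:*

*a) $\operatorname{dist}(z^k,E_a)=O(\beta)$, $\ \sum_bs_b^k\le\bar s+O(\beta)$, and $\ \sum_{k_0<l\le k}\sum_b\mu_b^l=O(1)$.*

*b) $\Pi^k=\bar\Pi(k-k_0)+O(\beta\ell)$, where $\bar\Pi$ is the ideal path from $\Pi^{k_0}$.*

*c) If $k=k_1$, then $k_1$ is a checkpoint of type $a+1$ and size $\ell'\ge\Lambda'\ell$, and $k_1\le K_3\ell'$.*

**Proof.** a) For $b\ne a$, (4.13) gives $s_b^l=O(\delta)$ and

$$\sum_{k_0<l\le k}\mu_b^l\le3\delta K_2\sum_jj^{-2}\,u_j\ell\,e^{-c_0u_j\ell/2}=O(\delta).$$

Also $s_a^{k_0}=O(\delta)$ and $N\theta=\varepsilon$.

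Let $(z(\nu),s(\nu))$ solve (3.4) from $(z^{k_0},0)$, and let $\hat\nu=O(1)$ be its return time. This solution is $O(\beta)$-close in $C^1$ to the orbit of Lemma 3.1 b). Thus $s(\nu)\ge c\min\{\nu,\hat\nu-\nu\}$ on $[0,\hat\nu]$, and $\dot s\le-c$ on a fixed neighborhood of $\hat\nu$.

Put $\nu^l=\sum_{k_0<l'\le l}\mu_a^{l'}$. By (4.10), the sequence $(z^l,s_a^l)$ is an implicit Euler approximation of (3.4). Its step sizes are $\mu_a^l=O(\varepsilon)$, and its total perturbation is $O(\delta)(1+\nu^l)$. Gronwall's inequality and induction on $l$ give

$$(z^l,s_a^l)=(z(\nu^l),s(\nu^l))+O(\delta),\qquad\nu^l\le\hat\nu+O(\delta). \tag{4.14}$$

At each step, the second estimate follows from the first because $s_a^l>0$. This proves a).

b) Call $l\in(k_0,k]$ *early* if $\nu^l<\beta$, *late* if $\nu^l>\hat\nu-\beta$, and *intermediate* otherwise. At early indices $z^l=P_a+O(\beta)$. At late indices $z^l=P_{a+1}+O(\beta)$.

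The lower bound in (4.11) for $j=1$, together with $s_{a1}^l\le\bar s+1$, gives

$$\Pi_a^l\ge-2\delta l-\varepsilon^{-1}\log\frac{\bar s+1}\delta\ge-O(\delta\ell). \tag{4.15}$$

At an intermediate index, $s_a^l\ge c\beta$ by (4.14). By (4.13) and (4.15), the terms with $u_j\le1/(\delta\ell)$ contribute only $O(\delta)$ to $s_a^l$. Hence $\mu_a^l\ge c\beta/(2\delta\ell)$. By a), there are only $O(\delta\ell/\beta)=O(\beta\ell)$ intermediate indices. At each of them $\Pi_a^l<0$, since otherwise (4.13) would give $s^l_a=O(\delta)$.

Let $T=\Pi_a^{k_0}$. At early indices,

$$\Pi_a^l=T-(l-k_0)(1+O(\beta)).$$

By (4.15), there are at most $T+O(\beta\ell)$ early indices. If any other index has occurred, the first such index is intermediate, because $\mu_a^l=O(\varepsilon)$. Since $\Pi_a^l<0$ there, at least $T-O(\beta\ell)$ early indices have occurred. Summing $\mathbf g(z^l)$ over the three kinds of indices proves b).

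c) By b), $\Pi^{k_1}=\Pi^+ +O(\beta\ell)$. For small $\beta$, the choice of $\mathcal K$ and (4.7) give the conditions on $\Pi^{k_1}$ in Definition 4.1, with $\ell'\ge\Lambda'\ell$.

In particular, $\Pi_a^{k_1}>0$, so $s_a^{k_1}=O(\delta)$. The counts in b) show that $k_1$ is late. Therefore (4.14) gives $\nu^{k_1}=\hat\nu+O(\delta)$ and

$$z^{k_1}=\Psi_a(z^{k_0})+O(\delta).$$

By Lemma 3.1 b), $\|z^{k_1}-P_{a+1}\|_{a+1}\le\frac23\beta+O(\delta)\le\beta$. Finally, $k_1\le(K_3+K_2)\ell=K_3\Lambda'\ell\le K_3\ell'$. ■

Let $\exp_m$ and $\log_m$ denote the $m$-fold exponential and logarithm.

**Theorem 4.1** *Fix $\varphi$ as in Definition 2.3 and $\lambda>0$. There are $c,\varepsilon_0>0$ with the following property. For every $m\ge1$ and $n=5m+4$, there is $x^0\in\mathbb R^n_{++}$ with*

$$\sum_ix_i^0\le5,\qquad\min_ix_i^0\ge c/n^2,$$

*such that for every $\varepsilon\in(0,\varepsilon_0]$ there is a $C^\infty$, $1$-Lipschitz map $F$ for which:*

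*a) **H1**–**H5** hold with $x^*=0$;*

*b) for all $k\le\exp_m(1/\varepsilon)$, the iterate $x^k$ of the exact method is uniquely determined and satisfies $\min_iF_i(x^k)\le-c\varepsilon$.*

**Proof.** Take $F$ from Section 3 and $x^0$ from (4.9). Proposition 3.1 gives a) and the Lipschitz bound.

We show by induction on $k\le N$ that the hypotheses of Proposition 4.2 hold along the chain of successive checkpoints starting at $0$. They hold for $k=0$. Suppose they hold up to $k<N$. The main point is that $D_k=O(1)$, which we prove for each scale separately.

Fix $j$, and consider first the indices $l\le\min\{k,t_{j+1}^2\}$. The gaps between checkpoints grow geometrically, so these indices meet only $O(\log t_{j+1})=O(t_j)$ such gaps. By Proposition 4.2 a), each gap contributes $O(u_j)$ to $\sum_l\sum_au_j^2s^l_{aj}$. Their total contribution is $O(u_jt_j)=O(j^{-2})$.

Now let $t_{j+1}^2<l\le k$. Then $j<m$, so the scale $j+1$ is present. Since $s^l_{a,j+1}\le\bar s+1$, (4.11) gives

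$$\Pi_a^l+l\delta^l_{a,j+1}\ge-(j+1)^2t_{j+1}\log\frac{(\bar s+1)(j+1)^2}\delta\ge-\frac{\delta l}{8j^2}.$$

The last inequality holds for small $\varepsilon$, uniformly in $j$, because $t_{j+1}\ge2^j/\varepsilon$. Also $\delta_{aj}^l-\delta_{a,j+1}^l\ge\delta/(4j^2)$. Using (4.11) again,

$$s_{aj}^l\le\frac{3\delta}{j^2}\exp\Bigl(-\frac{u_j\delta l}{8j^2}\Bigr).$$

These indices therefore contribute $O(u_j)$. Summing over $j$ proves $D_k=O(1)$, uniformly in $m$.

By (4.12), $\bar y^k=1+O(\delta^2)$. Together with Proposition 4.2 a), this shows that $x^k$ satisfies the conditions of regularity with a margin independent of $\varepsilon$ and $m$. One step multiplies each coordinate by $1+O(K_\delta\varepsilon)$, so $k+1$ is regular.

Let $a$ and $\ell$ be the type and size of the last checkpoint of the chain that is at most $k$. Proposition 4.2 c) gives the required bounds on $\ell$. By Proposition 4.2 b) and (4.8), $\Pi_b^k\ge\frac34c_0\ell$ for $b\ne a$. Since $\Pi^{k+1}-\Pi^k=O(1)$, we get $\Pi_b^{k+1}\ge c_0\ell/2$. This completes the induction.

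Thus $\operatorname{dist}(z^k,\Gamma)=O(\beta)$ for all $k\le N$. By Lemma 3.1 a), $\min_ag_a$ is negative on the compact set $\Gamma$. Hence

$$\min_aF_{a1}(x^k)=\varepsilon\bigl(\min_ag_a(z^k)+\delta\bigr)\le-c\varepsilon .$$

Finally, these iterates are uniformly bounded and $F$ is $K_\delta\varepsilon$-Lipschitz. The right side of (2.3) is therefore a contraction in $x^k$, which gives uniqueness. ■

**Corollary 4.1** *For each $m$ and all large $N$, some problem as in Theorem 4.1 has $\rho_N\ge c/\log_mN$. At the fixed accuracy $c\varepsilon_0/2$, the exact method can need more than $\exp_m(1/\varepsilon_0)$ steps in dimension $5m+4$. On the same problems, the logarithmic-quadratic method has $\rho_N=O(N^{-1/2})$, uniformly in $m$.*

**Proof.** Take $\varepsilon=1/\log_mN$ and $\varepsilon=\varepsilon_0$, respectively, and use Proposition 2.1. ■

**Remark 4.1** *The construction relies on the fact that quasimonotonicity survives multiplication by a cutoff, so it does not settle the pseudomonotone case. Also, **H5** holds in the qualitative form required in [9], and $\|F(x^*)\|$ is not bounded below independently of $N$.*

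## 5 Pseudomonotone Case

Monotone bifunctions are pseudomonotone. The next result therefore limits any quantitative version of Theorem 5.1 of [9]. Its operators come from Lagrangians of convex programs with four variables and three linear constraints, with one extra coordinate added to obtain **H5**.

**Theorem 5.1** *Fix $\varphi$ as in Definition 2.3 and $\lambda>0$. There are $c,L>0$ and $x^0\in\mathbb R^8_{++}$ with the following property. Let $\varepsilon_1\ge\varepsilon_2\ge\dots\ge0$ satisfy $\sum_k\varepsilon_k/k\le1$. Then there is a monotone $L$-Lipschitz map $F$, satisfying **H1**–**H5** with $\|x^*\|\le3$, for which the exact method generates a unique sequence and*

$$\min_iF_i(x^k)\le-c\,\varepsilon_k\qquad\text{for all }k\ge1 .$$

**Proof.** All constants below are independent of the sequence $(\varepsilon_k)$.

*Step 1: a helix.* For $t\ge1$ put

$$a(t)=t^{-1/2}+\sum_{j\ge1}(\varepsilon_j-\varepsilon_{j+1})(1+t/j)^{-1/2}.$$

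Then

$$t^{-1/2}\le a\le2,\qquad-\frac a{2t}\le a'\le0,\qquad|a''|\le\frac a{t^2},\qquad a(k+1)\ge\frac{\varepsilon_k}{\sqrt3}.$$

Since $\int_1^\infty(1+t/j)^{-1/2}\,dt/t\le2+\log j$, summation by parts gives $\int_1^\infty a(t)\,dt/t\le5$.

For a small constant $\eta>0$, define

$$\zeta(t)=\Bigl(\eta^2a(t)\cos(30\log t),\ \ \eta^2a(t)\sin(30\log t),\ \ \tfrac14\eta^2a(t),\ \ \eta\int_t^\infty\frac{a(\tau)}\tau\,d\tau\Bigr).$$

Put $y_i^k=e^{\zeta_i(k+1)-\zeta_i(1)}$ and $y_i^\infty=e^{-\zeta_i(1)}$. Thus $y^0=\mathbf 1$ and $y^k\to y^\infty$. With $Y_i=y_i/y_i^\infty-1$, consider the affine functions

$$h_b(y)=Y_1\cos\tfrac{2\pi b}3+Y_2\sin\tfrac{2\pi b}3+Y_3,\qquad b=1,2,3 .$$

They satisfy

$$h_b(y^k)=\eta^2a(k+1)\Bigl[\tfrac14+\cos\bigl(30\log(k+1)-\tfrac{2\pi b}3\bigr)+O(\eta^2)\Bigr]. \tag{5.16}$$

One of the three cosines is at most $-1/2$. Hence $\min_bh_b(y^k)\le-c\varepsilon_k$.

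*Step 2: the multipliers.* Starting from a common value $s^0>0$, let

$$s_b^k=s_b^{k-1}\exp\bigl(-q(h_b(y^k))\bigr).$$

Integration by parts gives

$$\Bigl|\int_1^Ta(t)\,t^{30i}\,dt\Bigr|\le\frac1{30}\Bigl(Ta(T)+a(1)+\frac12\int_1^Ta\Bigr)\le\frac1{20}\int_1^Ta+O(1).$$

The functions $a(t)$ and $a(t)t^{30i}$ have derivatives $O(a/t)$, so their sums and integrals differ by $O(1)$. By (5.16),

$$\sum_{l=1}^kq(h_b(y^l))\ge\frac{\eta^2}8\int_1^{k+1}a-O(1)\ge\frac{\eta^2}4\sqrt k-O(1).$$

We may therefore choose $s^0$, independently of $(\varepsilon_k)$, so that $s_b^k\le\eta^2(k+1)^{-5/2}$ for all $k$.

*Step 3: the objective function.* For $k\ge1$ define

$$G^k=q^{-1}\bigl(\zeta(k)-\zeta(k+1)\bigr)+\sum_bs_b^k\nabla h_b,$$

with $q^{-1}$ applied coordinatewise. We have $\zeta_4'=-\eta a/t$ and $\eta a/t^2\le\zeta_4''\le\frac32\eta a/t^2$. For $i\le3$ we have $\zeta_i'=O(\eta^2a/t)$ and $\zeta_i''=O(\eta^2a/t^2)$. Consequently, for $k\ge2$:

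- the fourth coordinate of $y^k-y^{k-1}$ is negative and of exact order $\eta a(k)/k$;
- the fourth coordinate of $G^k-G^{k-1}$ is negative and of exact order $\eta a(k)/k^2$;
- in both vectors, the other coordinates are smaller by a factor $O(\eta)$.

Interpolate linearly to obtain curves $y(t)$ and $G(t)$, $t\ge1$. For small $\eta$, all their velocities make an angle of at most $\pi/6$ with $(0,0,0,-1)$, and $\|\dot G\|=O(\|\dot y\|)$. So there is a constant $L_0$ such that

$$\langle\dot G(\tau),\dot y(\tau')\rangle\ge\frac1{L_0}\|\dot G(\tau)\|\,\|\dot G(\tau')\|\qquad\text{for almost all }\tau,\tau'.$$

Put $\Phi_t=\int_1^t\langle G,\dot y\rangle$. Integrating the last inequality over a triangle gives, for all $t,t'$,

$$\Phi_{t'}-\Phi_t-\langle G(t),y(t')-y(t)\rangle\ge\frac1{2L_0}\|G(t')-G(t)\|^2. \tag{5.17}$$

We now use the interpolation argument of Taylor et al. [13]. The function

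$$J(p)=\sup_t\Bigl\{\langle p,y(t)\rangle-\Phi_t+\frac1{2L_0}\|p-G(t)\|^2\Bigr\}$$

is finite and $1/L_0$-strongly convex. By (5.17), the supremum at $p=G(t)$ is attained at $t$, so $y(t)\in\partial J(G(t))$. Its conjugate $\Phi=J^*$ is therefore convex, has an $L_0$-Lipschitz gradient, and satisfies $\nabla\Phi(y^k)=G^k$.

*Step 4: the operator.* Define

$$F(y,s,x_8)=\Bigl(\nabla\Phi(y)-\sum_bs_b\nabla h_b,\ \ h_1(y),\ h_2(y),\ h_3(y),\ \ 1\Bigr).$$

This map is monotone, with a Lipschitz constant independent of $(\varepsilon_k)$. Let $x_8^0=1$ and $x_8^k=x_8^{k-1}(\varphi')^{-1}(-1/\lambda)$. By construction, $x^k=(y^k,s^k,x_8^k)$ satisfies (1.2). It is the only such sequence, since $F+\lambda\nabla_1d(\cdot,x^{k-1})$ is strictly monotone.

As $G^k\to0$, the point $x^*=(y^\infty,0,0)$ has $F(x^*)=(0,\dots,0,1)$, which gives **H5**. For small $\eta$ we have $\|x^*\|\le3$. The asserted bound was proved in Step 1. ■

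**Corollary 5.1** *For every $N$, some problem as in Theorem 5.1 has $\rho_N\ge c/(1+\log N)$. For every $p>1$, a single such problem has $\rho_N\ge c_p/(1+\log N)^p$ for all $N$, with $c_p>0$.*

**Proof.** For the first claim, take $\varepsilon_k=1/(1+\log N)$ for $k\le N$ and $\varepsilon_k=0$ afterwards. For the second, take $\varepsilon_k$ proportional to $(1+\log k)^{-p}$. ■

**Remark 5.1** *The sequences in Theorem 5.1 have finite length. For sequences of finite length and the Kullback–Leibler distance, the convergence of $\sum\varepsilon_k/k$ is also necessary. Indeed, $\sum_{l\le k}F_i(x^l)=\lambda\log(x_i^0/x_i^k)$ is bounded below, so*

$$-F_i(x^k)\le O(1/k)+\frac Lk\sum_{l\le k}(l-1)\|x^l-x^{l-1}\| .$$

*After division by $k$, the right side is summable.*
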